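\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand\ket[1]{|#1\rangle}
\newcommand\bra[1]{\langle#1|}
\newcommand\tr{\operatorname{tr}}
\newcommand\re{\operatorname{Re}}
\newcommand\diag{\operatorname{diag}}
\newcommand\Fe{F_{\mathrm{est}}}
\newcommand\Fp{F_{\mathrm{prog}}}

\begin{document}

\title{The power of programmability in parameter estimation of quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ji, Wang, Duan, Feng and Ying proved that a programmable parameter of a quantum channel obeys the standard quantum limit, and asked how powerful this criterion is. We show that it becomes necessary and sufficient once the processor may make a small error. We then determine how much Fisher information a program needs. For a nonconstant analytic family, away from isolated points, simulating $N$ adaptive uses with error $\epsilon$ costs $\Theta(N+(N/\epsilon)^{2/m})$, where $m\in\{1,2,\ldots,\infty\}$ is an invariant of the Kraus operators. Every value of $m$ occurs. Superefficient estimation corresponds to $m=1$, and exact programmability to $m=\infty$. Finally, we give a single-letter formula for the cost per use at vanishing error. When the Kraus span is full, as for amplitude damping, this cost equals the Fisher information per use of the best estimation protocol. In general it can be strictly larger.
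\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ow} precisely a parameter can be learned from $N$ observations is a basic question of statistics and information theory. For independent copies of a classical or quantum source, the Cram\'er--Rao inequality limits the error to order $1/\sqrt N$~\cite{Hel76,BC94}. This scaling is the standard quantum limit. A quantum channel can be probed with entangled inputs or adaptively, and for unitary channels the error then falls to order $1/N$~\cite{GLM06}. One would like to know which channels allow such superefficient estimation, and why the others do not.

Ji, Wang, Duan, Feng and Ying gave an operational reason~\cite{JWD08}. Following Nielsen and Chuang~\cite{NC97}, call a family of channels programmable if a fixed gate implements each member from a finite-dimensional program state. Every protocol for the channel is then a measurement on copies of the program, and the standard quantum limit follows. This no-go criterion covers Pauli channels, classical channels and channels with depolarizing noise. It misses amplitude damping, which has no finite-dimensional program~\cite{HZB02}. Evaluating its power was left open in~\cite{JWD08}.

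Later work took two routes. One developed the simulation argument, through tangent simulation~\cite{Mat10}, local classical and quantum simulation~\cite{DKG12,KD13}, and teleportation~\cite{PL17}. The other optimized over Kraus representations~\cite{FI08,DKG12,DM14}. It led to the theorem of Zhou and Jiang~\cite{ZJ21}, which gives an algebraic condition for the standard quantum limit and the exact Fisher information $\Fe$ obtainable per use. The simulation route has remained the weaker one. For example, the quantum simulation method of~\cite{KD13} gives no bound for a phase under spontaneous emission, although $\Fe$ is finite there. The results of the second route say how much information a protocol can extract from a channel. They do not say whether a state with that much information can replace the channel.

In this paper we settle the latter question. Let $J_N(\epsilon)$ be the least Fisher information of programs from which a fixed processor can answer $N$ adaptive queries with error $\epsilon$. We first prove a converse of the no-go criterion. A continuously differentiable family with linearly independent Kraus operators obeys the standard quantum limit if and only if $J_N(\epsilon)=O(N/\epsilon)$. If its Kraus span is full, it even has exact programs of finite Fisher information, in infinite dimension.

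Next, for analytic families, we determine $J_N(\epsilon)$ up to constant factors, jointly in $N$ and $\epsilon$. The answer is $N+(N/\epsilon)^{2/m}$ for an invariant $m$ which we call the order of the family. The dichotomy of~\cite{ZJ21} distinguishes $m=1$ from $m\ge2$, while the hypothesis of~\cite{JWD08} forces $m=\infty$. An infinite hierarchy lies between the two.

Finally, we compute the limit of $J_N(\epsilon)/N$ for vanishing error. It is the value $\Fp$ of a semidefinite program, obtained from the one for $\Fe$ by adding one constraint. The two values agree for channels with full Kraus span. For these channels, programmability accounts for the optimal constant as well as the scaling.

Several earlier results are close to special cases of ours. The law $\epsilon^{-2}$ for one use of a unitary appears as the coherence cost of violating a conservation law~\cite{TSS20}. The case $N=1$ of our converse can also be deduced from port-based teleportation~\cite{PLLP19,CLM21}, which underlies the quadratic saving in the storage of isometries found in~\cite{YMM25}. The order measures how nearly the identity lies in the span of products of Kraus operators of two nearby channels. Exact membership in this span was used by Duan, Feng and Ying for perfect discrimination~\cite{DFY09}, and by Liu and Han for exact programming of finitely many channels~\cite{LH26}. The size of a program is a different cost, studied for example in~\cite{YCH20,HYM26}.

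Section~\ref{sec:background} fixes notation and recalls the theorem of Zhou and Jiang. Section~\ref{sec:technique} defines the cost and presents the technique behind all our constructions. The converse is proved in Section~\ref{sec:converse}, the scaling law in Section~\ref{sec:order}, and the formula for the constant in Section~\ref{sec:constant}.

\section{Notations and backgrounds of channel estimation}
\label{sec:background}

\subsection{Quantum channels and their dilations}

The parameter $\theta$ ranges over a compact interval $\Theta$ of positive length. We write
\begin{equation}
\mathcal E_\theta(\rho)=\tr_E V_\theta\rho V_\theta^\dagger,\qquad
V_\theta=\sum_iK_i(\theta)\otimes\ket i:A\to B\otimes E .
\end{equation}
The spaces $A,B,E$ have finite dimension. The isometry $V_\theta$, called a dilation, is continuously differentiable. A dot denotes $d/d\theta$, $\|\cdot\|$ is the operator norm, and identity tensor factors are often omitted. Positive constants $c,C$ may depend on the family and on $\Theta$, but not on $N$ or $\epsilon$.

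The \emph{Kraus span} $S_\theta$ is the set of operators $V_\theta^\dagger gV_\theta$ with $g$ Hermitian on $E$. It is \emph{full} if it contains every Hermitian operator on $A$. For Hermitian $h$ on $E$, define the Hermitian operators
\begin{equation}
\alpha_h=(\dot V+ihV)^\dagger(\dot V+ihV),\qquad
\beta_h=-iV^\dagger(\dot V+ihV).
\end{equation}
Let $h$ depend on $\theta$, and let the unitary $U$ solve $\dot U=iUh$. Then $\tilde V=UV$ is another dilation of the family, with $\dot{\tilde V}^\dagger\dot{\tilde V}=\alpha_h$ and $\tilde V^\dagger\dot{\tilde V}=i\beta_h$. We refer to this as \emph{passing to the gauge} $h$.

The fidelity of two states is $\|\sqrt\rho\sqrt\sigma\|_1$, and their Bures distance is $d(\rho,\sigma)=(2-2\|\sqrt\rho\sqrt\sigma\|_1)^{1/2}$. This metric contracts under channels and is at least $\frac12\|\rho-\sigma\|_1$.

\subsection{The standard quantum limit for channels}

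An $N$-use \emph{protocol} calls the channel $N$ times, with arbitrary quantum memory and arbitrary operations between the calls. For a subinterval $\Theta'\subseteq\Theta$, let $R_N(\Theta')$ be the infimum, over protocols that output an estimate, of the largest mean squared error on $\Theta'$. We call the parameter \emph{inefficient} if there is $c>0$ such that
\begin{equation}\label{eq:sql}
\liminf_{N\to\infty}NR_N(\Theta')\ge c
\end{equation}
for every subinterval $\Theta'$ of positive length. This is the local minimax form of the standard quantum limit; see~\cite{Hay11}. Define
\begin{equation}\label{eq:Fe}
\Fe(\theta)=4\min\{\|\alpha_h\|:\beta_h=0\},
\end{equation}
with $\min\emptyset=\infty$. We will use the following known result.

\begin{theorem}[Zhou and Jiang~\cite{ZJ21}]\label{thm:ZJ}
Let the Kraus operators be linearly independent. The largest quantum Fisher information at $\theta$ of the output of $n$ parallel uses with an ancilla, divided by $n$, tends to $\Fe(\theta)\in[0,\infty]$.
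\end{theorem}

\section{Processors and their programs}
\label{sec:technique}

\subsection{The cost of programming}

An $N$-step \emph{processor} is a sequence of channels $\mathcal G_j$ from $\mathcal H_{j-1}\otimes A$ to $\mathcal H_j\otimes B$, $1\le j\le N$, that do not depend on $\theta$. The memories $\mathcal H_j$ are separable Hilbert spaces. A \emph{program} is a state $\phi_\theta$ on $\mathcal H_0$. When a protocol runs on the processor, its $j$th call is answered by $\mathcal G_j$, and $\mathcal H_N$ is discarded.

The \emph{error} is at most $\epsilon$ if, for every $\theta\in\Theta$ and every $N$-use protocol, the resulting output is within Bures distance $\epsilon$ of the output obtained with $\mathcal E_\theta$. The \emph{cost} is at most $J$ if
\begin{equation}\label{eq:cost}
d(\phi_x,\phi_y)\le\tfrac12\sqrt J\,|x-y|\qquad(x,y\in\Theta).
\end{equation}
For regular families of states, this says that the quantum Fisher information is everywhere at most $J$~\cite{BC94}. Let $J_N(\epsilon)$ be the infimum of the costs achievable with error at most $\epsilon$.

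If $n$ independent copies of a processor are run one after another, the errors add by the triangle inequality. Also, $d^2$ is subadditive on product states. Hence
\begin{equation}\label{eq:subadd}
J_{nN}(n\epsilon)\le nJ_N(\epsilon).
\end{equation}
In particular, a family that is programmable in the sense of~\cite{JWD08}, by programs of bounded Fisher information, has $J_N(0)=O(N)$.

The programs constructed below are Lipschitz curves of unit vectors. Such a curve is compact. Projecting it onto a large finite-dimensional subspace and normalizing therefore changes our bounds on error and cost arbitrarily little. Infinite dimension matters only for zero error.

\subsection{The technique of shift operators}

Let $T_1,\ldots,T_p$ be the backward shifts on the factors of $\ell^2(\mathbb N)^{\otimes p}$, so that $T\ket{n+1}=\ket n$ and $T\ket0=0$. Their joint eigenvectors are
\begin{equation}
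\psi_u=\bigotimes_{i=1}^p\sqrt{1-|u_i|^2}\sum_{n\ge0}u_i^n\ket n,\qquad T_i\psi_u=u_i\psi_u,\qquad |u_i|<1 .
\end{equation}
Along a curve with Euclidean norm $|u|\le1/2$, we have
\[
\|\dot\psi_u\|^2=\sum_i\frac{|\dot u_i|^2}{(1-|u_i|^2)^2}
+\Bigl(\sum_i\frac{\operatorname{Im}\bar u_i\dot u_i}{1-|u_i|^2}\Bigr)^2\le4|\dot u|^2 .
\]

A shift multiplies an amplitude by the unknown number $u$ and leaves the program unchanged. For a first example take $p=1$, add a new basis vector $\ket{\perp}$, and consider the isometry
\begin{equation}\label{eq:AD}
\ket n\ket0\mapsto\ket n\ket0,\qquad
\ket{n+1}\ket1\mapsto\ket n\ket1,\qquad
\ket0\ket1\mapsto\ket{\perp}\ket0 .
\end{equation}
With the program $\psi_u$ in the first register, it implements exactly the Kraus operators $\diag(1,u)$ and $\sqrt{1-|u|^2}\,\ket0\bra1$. This is amplitude damping with an arbitrary phase.

To treat other channels we substitute shifts into power series. This is the hereditary functional calculus of operator theory~\cite{AM02}. By a \emph{series} we mean $f(z,z')=\sum_{k,l\in\mathbb N^p}f_{kl}z^kz'^l$, with matrix coefficients and finite norm $\|f\|_\Sigma=\sum\|f_{kl}\|$. This norm is submultiplicative for products and tensor products. Put
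\begin{equation}
f^*=\sum f_{lk}^\dagger z^kz'^l,\qquad \hat f=\sum (T^k)^\dagger T^l\otimes f_{kl}.
\end{equation}
If $v$ is a series in $z'$ alone, the definitions give
\begin{equation}\label{eq:calculus}
\begin{gathered}
\|\hat f\|\le\|f\|_\Sigma,\qquad \widehat{f^*}=\hat f^\dagger,\qquad \widehat{v^*fv}=\hat v^\dagger\hat f\hat v,\\
\hat v(\psi_u\otimes\xi)=\psi_u\otimes v(u)\xi,\qquad \bra{\psi_u}\hat f\ket{\psi_u}=f(\bar u,u).
\end{gathered}
\end{equation}

Divide $\Theta$ into intervals of equal length $w/2$, and call their endpoints \emph{nodes}. The \emph{cell} of a node $a$ is $\{\theta\in\Theta:|\theta-a|\le w/2\}$. Any small $w$ can be decreased by a factor $1+O(w)$ to make this division exact, and we do so without comment.

\begin{lemma}\label{lem:processor}
Let $\gamma>0$. Suppose that the following are given for each node $a$.
\begin{enumerate}
\item A continuous, piecewise $C^1$ curve $u(\theta)\in\mathbb C^p$ on the cell, with $u(a)=0$ and $|\dot u|\le1/w$.
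\item A series $v(z')$ such that $v(u(\theta)):A\to B\otimes E$ is a dilation of $\mathcal E_\theta$ on the cell.
\item Series $M_j=M_j^*$ with coefficients acting on $E^{\otimes j}$, $0\le j\le N$, such that $\hat M_j\ge\gamma I$, and $M_j(\bar u,u)=I$ along the curve.
\end{enumerate}
Put $D_j=v^*M_jv-M_{j-1}\otimes I_A$, where $v$ produces the $j$th copy of $E$, and assume $\|D_j\|_\Sigma<\gamma$. Then there are an $N$-step processor and pure programs with
\begin{align}
\text{error}&\le\gamma^{-1/2}\sup\sum_{j=1}^N\|\hat D_j(\psi_u\otimes\Phi_j)\|
\le\gamma^{-1/2}\max_a\sum_{j=1}^N\|D_j\|_\Sigma,\label{eq:err}\\
\text{cost}&\le4\pi^2/w^2+4\sup\|\hat M_0^{1/2}\dot\psi_u\|^2.\label{eq:costbound}
\end{align}
Here $\Phi_j$ is the state just before the $j$th call, including $E^{\otimes(j-1)}$, of a purified protocol that calls $v(u(\theta))$. The suprema run over nodes, points of their cells, and protocols. If $M_0=1$, the cost is at most $56/w^2$.
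\end{lemma}

\begin{IEEEproof}
First fix a cell. Take $\mathcal H_j=\ell^2(\mathbb N)^{\otimes p}\otimes E^{\otimes j}$ and the program $\phi^a_\theta=\hat M_0^{1/2}\psi_{u(\theta)}$, which is a unit vector. Define
\[
\Gamma_j=\hat M_j^{1/2}\,\hat v\,\hat M_{j-1}^{-1/2},\qquad\text{so that}\qquad
\Gamma_j^\dagger\Gamma_j=I+\hat M_{j-1}^{-1/2}\hat D_j\hat M_{j-1}^{-1/2}.
\]
The last operator is invertible. Thus $W_j=\Gamma_j|\Gamma_j|^{-1}$ is an isometry, and we use it as the $j$th gate. Since $|\sqrt t-1|\le|t-1|$ for $t\ge0$, every vector $\xi$ satisfies
\[
\|(\Gamma_j-W_j)\xi\|=\|(|\Gamma_j|-I)\xi\|\le\|(\Gamma_j^\dagger\Gamma_j-I)\xi\|.
\]

Suppose that the calls were answered by the $\Gamma_j$. The operations of the protocol do not touch $\mathcal H_j$. By Eq.~\eqref{eq:calculus} and induction, the vector before call $j$ would be $\hat M_{j-1}^{1/2}(\psi_u\otimes\Phi_j)$. On this vector, $\Gamma_j$ and $W_j$ differ by at most $\gamma^{-1/2}\|\hat D_j(\psi_u\otimes\Phi_j)\|$. The final vector would be $\hat M_N^{1/2}(\psi_u\otimes\Phi_{N+1})$, where $\Phi_{N+1}$ is the final state of the purified protocol. The map $e\mapsto\hat M_N^{1/2}(\psi_u\otimes e)$ is an isometry on $E^{\otimes N}$, because $M_N(\bar u,u)=I$. So this final vector purifies the correct output. Replacing $\Gamma_j$ by $W_j$ for $j=N,\ldots,1$ in turn gives Eq.~\eqref{eq:err} on the cell.

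To join the cells, let $\chi_a(\theta)=\cos(\pi(\theta-a)/w)$ on the cell of $a$, and zero elsewhere. Then $\sum_a\chi_a^2=1$, and $\sum_a\dot\chi_a^2=\pi^2/w^2$ off the nodes. Use the program $\phi_\theta=\sum_a\chi_a(\theta)\ket a\otimes\phi^a_\theta$. The processor measures $a$ and runs the gates of that cell. The error bound survives by concavity of the fidelity. Since $\re\langle\phi^a_\theta|\dot\phi^a_\theta\rangle=0$,
\[
\|\dot\phi_\theta\|^2=\pi^2/w^2+\sum_a\chi_a^2\|\dot\phi^a_\theta\|^2 .
\]
Together with $d(\phi_x,\phi_y)\le\|\phi_x-\phi_y\|$, this gives Eq.~\eqref{eq:costbound}. The last claim follows from $4\pi^2+16<56$.
\end{IEEEproof}

\section{Programmability and inefficiency}
\label{sec:converse}

\subsection{The no-go criterion and its converse}

In the next theorem, (d)$\Rightarrow$(a) is the argument of~\cite{JWD08} with an error allowed, and the equivalence of (a) and (b) is essentially that of~\cite{ZJ21}. The new step is that (b) implies (c).

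\begin{theorem}\label{thm:converse}
Let the Kraus operators be linearly independent throughout $\Theta$. The following are equivalent.
\begin{enumerate}
\item[(a)] The parameter is inefficient.
\item[(b)] $\sup_\Theta\Fe<\infty$.
\item[(c)] There is $C$ such that $J_N(\epsilon)\le CN/\epsilon$ for all $N$ and all $0<\epsilon\le1$.
\item[(d)] $J_N(1/8)=O(N)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Clearly (c) implies (d). Assume (d), and take programs with error $1/8$ and cost $J=CN$. For large $N$, the subinterval $\Theta'$ contains points $x,y$ at distance $\delta=1/(2\sqrt J)$. The distributions of any estimate $\hat\theta$ at $x$ and $y$ have total variation distance at most $2/8+\sqrt J\delta/2=1/2$. Since $(\hat\theta-x)^2+(\hat\theta-y)^2\ge\delta^2/2$, one of the two mean squared errors is at least $\delta^2/8=1/(32CN)$. This proves (a).

Assume (a), and let $0<F<\Fe(\theta_0)$. By Theorem~\ref{thm:ZJ}, some $n$-use output has quantum Fisher information greater than $nF$ at $\theta_0$. Measure its symmetric logarithmic derivative at $\theta_0$, and let $e(\theta)$ and $s(\theta)$ be the mean and variance of the result. By continuity, $\min\dot e^2>nF\max s$ on a small interval $\Theta'$ containing $\theta_0$. Repeat the experiment $\lfloor N/n\rfloor$ times, project the sample mean onto $e(\Theta')$, and apply $e^{-1}$. This gives $R_N(\Theta')\le1/(nF\lfloor N/n\rfloor)$. Hence $F\le1/c$, with $c$ as in Eq.~\eqref{eq:sql}, and (b) follows.

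Finally assume (b). Fix $\ell$ with $4\ell^2>\sup\Fe$, and let $w$ be small. Each point has a neighborhood on which some constant $h$ gives $\|\alpha_h\|\le\ell^2$ and $\|\beta_h\|\le w$. By compactness we can pass to a piecewise constant gauge in which $\|\dot V\|\le\ell$ and $\|V^\dagger\dot V\|\le w$. On the cell of $a$ we then have $\|V_a^\dagger\dot V_\theta\|\le w+\ell^2w/2$.

Let $\Pi=I-V_aV_a^\dagger$. For a constant $K$, let $u(\theta)$ list the entries of the two matrices
\[
u^{(1)}=\frac{V_a^\dagger V_\theta-I}{Kw^2},\qquad u^{(2)}=\frac{\Pi V_\theta}{Kw}.
\]
Then $u(a)=0$, and $|\dot u|\le1/w$ for a large $K$ independent of $w$ and $a$. Arrange the variables $z'$ in two matrices of the same shapes, and put
\[
v(z')=V_a+Kw^2V_az'^{(1)}+Kw\,\Pi z'^{(2)}.
\]
We have $v(u(\theta))=V_\theta$. Because $V_a^\dagger\Pi=0$, we also have $\|v^*v-I\|_\Sigma\le Cw^2$. Lemma~\ref{lem:processor} with all $M_j=I$ gives error $CNw^2$ and cost $56/w^2$. Taking $w^2=c\epsilon/N$ proves (c).
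\end{IEEEproof}

\subsection{Channels with full Kraus span are all programmable}

For many families no error is needed.

\begin{theorem}\label{thm:full}
If $S_\theta$ is full for every $\theta\in\Theta$, then $J_1(0)<\infty$.
\end{theorem}

\begin{IEEEproof}
On the cell of $a$, take $u=(V_\theta-V_a)/(Kw)$ and $v(z')=V_a+Kwz'$, where $z'$ is a matrix of variables and $K$ is a large constant. The map $M\mapsto V_a^\dagger MV_a$ is onto the operators on $A$. By compactness it has a right inverse $\mathcal R$ that is bounded uniformly in $a$.

Let $\mathcal L(M)=v^*Mv$. On the Banach space of series, $\mathcal{LR}$ differs from the identity by $O(w)$, so it is invertible for small $w$. Put
\[
\mu=I+\mathcal R(\mathcal{LR})^{-1}(I-v^*v).
\]
Then $v^*\mu v=I$ and $\|\mu-I\|_\Sigma=O(w)$. All these maps act pointwise in $(z,z')$, and $I-v^*v$ vanishes at $(\bar u,u)$ along the curve. Hence $\mu(\bar u,u)=I$ there. These properties persist when $\mu$ is replaced by $(\mu+\mu^*)/2$. For a small fixed $w$, Lemma~\ref{lem:processor} applies with $N=1$, $M_0=1$, $M_1=\mu$, $\gamma=1/2$ and $D_1=0$.
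\end{IEEEproof}

A full span is the generic case when $\dim E\ge\dim A$. Indeed, it is a maximal-rank condition on the connected analytic manifold of isometries, and it holds for the Kraus operators $\ket0\bra i$. Amplitude damping has full span whenever the damping probability is positive.

\section{The cost of programming an analytic family}
\label{sec:order}

From now on, $V_\theta$ is real analytic on an open interval $\Omega$, the Kraus operators are linearly independent at some point, and $\mathcal E_\theta$ is not constant.

\subsection{The order of a family}

For two parameter values $x,y$, define
\begin{equation}
L(M)=V_x^\dagger MV_y,\qquad \omega(X)=\tr_B V_yXV_x^\dagger,
\end{equation}
where $M$ acts on $E$ and $X$ acts on $A$. These maps satisfy $\tr XL(M)=\tr M\omega(X)$. Unless stated otherwise, $x=\theta-\delta/2$ and $y=\theta+\delta/2$.

The \emph{order} at $\theta$ is the supremum of the integers $k$ for which some matrix polynomial $M(\delta)$ satisfies
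\begin{equation}\label{eq:order}
M(0)=I,\qquad V_{\theta-\delta/2}^\dagger\,M(\delta)\,V_{\theta+\delta/2}=I+O(\delta^k).
\end{equation}
For each $k$ this is a finite linear system. We also define
\begin{equation}\label{eq:Fp}
\Fp(\theta)=4\min\{\|\alpha_h\|:\beta_h=0,\ \alpha_h\in S_\theta\}.
\end{equation}
The part of $\alpha_h$ that is quadratic in $h$ is $V^\dagger h^2V\in S_\theta$. Both constraints are therefore affine in $h$, and Eq.~\eqref{eq:Fp} is a semidefinite program.

\begin{lemma}\label{lem:order}
There are $m\in\{1,2,\ldots,\infty\}$ and a set $Z$ without accumulation points in $\Omega$ such that, at every $\theta\notin Z$, the Kraus operators are linearly independent and the order is $m$. Moreover:
\begin{enumerate}
\item[(i)] There is $M(\theta,\delta)$, analytic near $(\Omega\setminus Z)\times\{0\}$, with $M(\theta,0)=I$ and $M(\theta,-\delta)=M(\theta,\delta)^\dagger$, such that $L(M)-I$ is divisible by $\delta^m$. Here $\delta^\infty$ means zero.
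\item[(ii)] If $m<\infty$ and $\theta\notin Z$, there are $b\ne0$ and an analytic $X(\delta)$, with $X(0)$ Hermitian, such that
\begin{equation}\label{eq:witness}
\omega(X)=O(\delta^m),\qquad \tr X-\tr\omega(X)=b\delta^m+O(\delta^{m+1}).
\end{equation}
\item[(iii)] Let $\theta\notin Z$. Then $\Fe(\theta)<\infty$ if and only if $m\ge2$, and $\Fp(\theta)<\infty$ if and only if $m\ge3$. Any $h$ feasible in Eq.~\eqref{eq:Fp} extends analytically to a neighborhood of $\theta$, with $\beta_h=0$ and $\alpha_h=V^\dagger gV$ for an analytic Hermitian $g$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider quotients $f_1/f_2$ of complex-valued analytic germs along $\Omega\times\{0\}$ with $f_2(\cdot,0)\not\equiv0$. Every nonzero element of this ring is a power of $\delta$ times a unit. The matrix of $L$ therefore has a Smith normal form $L=P\Delta Q$. Here $P$ and $Q$ are invertible over the ring, and the only possible nonzero entry in row $i$ of $\Delta$ is the diagonal entry $\delta^{s_i}$. We set $s_i=\infty$ for a zero row.

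Let $r=P^{-1}(I-L(I))$. Write $r_i$ as $\delta^{t_i}$ times a unit, with $t_i=\infty$ if $r_i=0$. Each $t_i$ is at least $1$. Define
\[
m=\min\{t_i:t_i\le s_i\}.
\]
Put into $Z$ the points at which the Kraus operators are dependent. Also put into $Z$ the zeros, at $\delta=0$, of the denominators of $P^{\pm1}$, $Q^{\pm1}$, and the above units and their inverses. These are zeros of finitely many nonzero analytic functions.

Let $\xi_i=r_i/\delta^{s_i}$ when $t_i>s_i$, and let the other coordinates of $\xi$ vanish. Then $M=I+Q^{-1}\xi$ equals $I$ at $\delta=0$, and $L(M)-I=P(\Delta\xi-r)$ is divisible by $\delta^m$. The function $M(\theta,-\delta)^\dagger$ has the same properties. Averaging the two proves (i).

If $m<\infty$, choose $i$ with $t_i=m\le s_i$, and define $X$ by $\tr XY=(P^{-1}Y)_i$ for all $Y$. Then $\tr M\omega(X)=(\Delta QM)_i$ for all $M$, and $\tr X-\tr\omega(X)=r_i$. This gives Eq.~\eqref{eq:witness}. The function $X'(\delta)=X(-\delta)^\dagger$ satisfies the same equations with $(-1)^m\bar b$ in place of $b$. At least one of $(X+X')/2$ and $(X-X')/2i$ has a nonzero coefficient, and both are Hermitian at $\delta=0$. This proves (ii).

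For any polynomial $M$ with $M(0)=I$, we now have
\[
\tr X(I-L(M))=\tr X-\tr\omega(X)-\tr[(M-I)\omega(X)]=b\delta^m+O(\delta^{m+1}).
\]
So the order is at most $m$. Taylor polynomials of the function in (i) show that it is at least $m$.

For (iii), note that a function $M$ with $M(0)=I$ and $M(-\delta)=M(\delta)^\dagger$ has the form $e^{i\delta h}+\delta^2g/2+O(\delta^3)$, with $h,g$ Hermitian. Write $L(e^{i\delta h})=W_-^\dagger W_+$, where $W_\pm=e^{\pm i\delta h/2}V_{\theta\pm\delta/2}$. The Hermitian part of this product is $I-\frac12(W_+-W_-)^\dagger(W_+-W_-)$, and its anti-Hermitian part is odd in $\delta$. Hence
\begin{equation}\label{eq:second}
L(M)=I+i\delta\beta_h+\tfrac12\delta^2(V^\dagger gV-\alpha_h)+O(\delta^3).
\end{equation}
Both equivalences follow from this and (i).

Finally, the equations $\beta_h=0$ and $\alpha_h=V^\dagger gV$ form a real affine system in the unknowns $h$ and $g-h^2$, with coefficients analytic in $\theta$. Add to $Z$ the points where the rank of its linear part is not maximal. If $m\ge3$, the system is solvable and of constant rank off $Z$. Each solution therefore extends analytically.
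\end{IEEEproof}

We call $m$ the order of the family. We call a compact interval $\Theta\subset\Omega$ \emph{regular} if it avoids $Z$.

\subsection{The order determines the cost}

An exact processor forces a product of two dilations to be a multiple of the identity~\cite{NC97,HZB02}. We need an approximate version. Its proof uses the argument behind the continuity of Stinespring's representation~\cite{KSW08}.

\begin{lemma}\label{lem:twopoint}
Suppose that an $N$-step processor has error at most $\epsilon$. Let $x,y\in\Theta$ be arbitrary, and let $k$ be the fidelity of their programs. There is a contraction $\Lambda$ on $E^{\otimes N}$ such that, for every operator $\tau$ on $A$ with unit trace,
\begin{equation}\label{eq:twopoint}
\bigl|\tr\Lambda\,\omega(\tau)^{\otimes N}-k\bigr|\le2\epsilon\|\tau\|_1^N .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Regard the processor as one channel on $\mathcal H_0\otimes A^{\otimes N}$. Dilate it, and purify the two programs so that their inner product is $k$. This gives dilations $W_x,W_y$ of the simulated channels with $W_x^\dagger W_y=kI$.

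By Uhlmann's theorem, for each input state $\rho$ there is a contraction $Y$, from $E^{\otimes N}$ to the environment of $W_x$, with $\re\tr\rho W_x^\dagger YV_x^{\otimes N}\ge1-\epsilon^2/2$. By the minimax theorem, one $Y$ works for all $\rho$. After enlarging the environment, the isometry $Y_x=Y\oplus(I-Y^\dagger Y)^{1/2}$ satisfies $\|W_x-Y_xV_x^{\otimes N}\|\le\epsilon$. Construct $Y_y$ in the same way and set $\Lambda=Y_x^\dagger Y_y$. Then $\|(V_x^{\otimes N})^\dagger\Lambda V_y^{\otimes N}-kI\|\le2\epsilon$. Take the trace against $\tau^{\otimes N}$.
\end{IEEEproof}

We will apply the lemma to operators that need not be states. If $\sigma$ is a positive definite state and $\eta$ is any operator, the Cauchy--Schwarz inequality for the factorization $[(\sigma+\eta)\sigma^{-1/2}]\sigma^{1/2}$ gives
\begin{equation}\label{eq:tracenorm}
\|\sigma+\eta\|_1^2\le1+2\re\tr\eta+\tr\eta\sigma^{-1}\eta^\dagger .
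\end{equation}

\begin{theorem}\label{thm:order}
Let the family have order $m$, and let $\Theta$ be regular. There are $c,C,\epsilon_0>0$ with the following properties. If $m<\infty$, then for all $N\ge1$ and $0<\epsilon\le\epsilon_0$,
\begin{equation}
c\bigl[N+(N/\epsilon)^{2/m}\bigr]\le J_N(\epsilon)\le C\bigl[N+(N/\epsilon)^{2/m}\bigr].
\end{equation}
If $m=\infty$, then $cN\le J_N(\epsilon)\le CN$ for all $N\ge1$ and $0\le\epsilon\le\epsilon_0$.
\end{theorem}

\begin{IEEEproof}
\emph{The upper bound.} Take $M=I+i\delta h(\theta)+O(\delta^2)$ from Lemma~\ref{lem:order}(i). Pass to the gauge $h$, and replace $M$ by $U_xMU_y^\dagger$. This preserves $L(M)$ and the symmetry of $M$, and now $M=I+O(\delta^2)$. On the cell of $a$, take $p=1$ and
\[
u=\frac{\theta-a}{w},\qquad v(z')=V_{a+wz'},\qquad
\mu(z,z')=M\Bigl(a+\frac{w(z+z')}2,\;w(z'-z)\Bigr).
\]
Then $\mu^*=\mu$, and $\mu(u,u)=I$ for real $u$. Cauchy's estimates on a complex neighborhood of $\Theta\times\{0\}$ give, for small $w$ and uniformly in $a$,
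\[
\|\mu-I\|_\Sigma\le Cw^2,\qquad \|v^*\mu v-I\|_\Sigma\le Cw^m .
\]
Put $M_j=\mu^{\otimes j}$. If $Nw^2\le c$, then $\|M_j-I\|_\Sigma\le(1+Cw^2)^N-1\le1/2$. Thus $\hat M_j\ge I/2$, and $D_j=M_{j-1}\otimes(v^*\mu v-I)$ has norm $O(w^m)$. Lemma~\ref{lem:processor} gives error $CNw^m$ and cost $56/w^2$. Choose $w=c\min\{N^{-1/2},(\epsilon/N)^{1/m}\}$. If $m=\infty$, the error is zero and we choose $w=cN^{-1/2}$.

\emph{The linear lower bound.} By Eq.~\eqref{eq:subadd}, it is enough to prove both lower bounds for $N\ge N_0$, where $N_0$ is a constant. Consider programs with cost $J$ and error $\epsilon\le1/4$. Choose an interior point $\theta$ at which the Choi state has nonzero derivative. By the Fuchs--van de Graaf inequality, the Choi states at $x$ and $y$ have fidelity at most $e^{-c\delta^2}$ for small $\delta$. For $\delta=C/\sqrt N$, their $N$th tensor powers have Bures distance at least $1$. The triangle inequality gives $1\le2\epsilon+\sqrt J\delta/2$, so $J\ge cN$.

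\emph{The second lower bound.} Let $m<\infty$, and take $X$ from Lemma~\ref{lem:order}(ii). Let $\rho$ be maximally mixed. The state $\sigma=\tr_BV_\theta\rho V_\theta^\dagger$ is positive definite, since the Kraus operators are independent. Eq.~\eqref{eq:witness} gives $\tr X=O(\delta^m)$. Scale $X$ so that $\rho+X(0)$ is a positive definite state. Define
\[
\tau_0=\rho,\qquad \tau_1=\frac{\rho+X}{1+\tr X},\qquad
t_i=\tr\omega(\tau_i),\qquad \omega_i=\frac{\omega(\tau_i)}{t_i}.
\]
Then $|t_0|\le1$ and $t_0=1+O(\delta)$. From Eq.~\eqref{eq:witness},
\begin{equation}\label{eq:ratio}
t_0/t_1=1+b\delta^m+O(\delta^{m+1}),\qquad
\omega_1-\omega_0=O(\delta^m),\qquad \omega_i-\sigma=O(\delta).
\end{equation}

Suppose that $\delta>0$ satisfies $N\delta^2\le1$ and $N\delta^m\le c_1$, for a small constant $c_1$. Each $\tau_i$ has unit trace and lies within $O(\delta)$ of a fixed positive definite state. Thus $\|\tau_i\|_1^N\le C$ by Eq.~\eqref{eq:tracenorm}. With $f(\xi)=\tr\Lambda\xi^{\otimes N}$, Lemma~\ref{lem:twopoint} gives
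\[
|t_i^Nf(\omega_i)-k|\le C\epsilon\qquad(i=0,1).
\]
Both $\omega_i$ lie within $C'/\sqrt N$ of $\sigma$. By Eq.~\eqref{eq:tracenorm}, the polynomial $f$ is bounded by a constant on the complex ball of unit-trace operators of radius $2C'/\sqrt N$ about $\sigma$. Cauchy's estimate gives $|f(\omega_1)-f(\omega_0)|\le C\sqrt N\delta^m$. Writing $q=(t_0/t_1)^N$, we obtain
\[
k|q-1|\le C(1+|q|)\epsilon+C\sqrt N\delta^m .
\]
For small $c_1$, Eq.~\eqref{eq:ratio} gives $|q|\le2$ and $|q-1|\ge|b|N\delta^m/2$. If $k\ge1/2$ and $N\ge N_0$, the last term on the right can be absorbed into the left side. We conclude that $N\delta^m\le C_1\epsilon$ for a constant $C_1$.

Now choose $\delta$ by $N\delta^m=2C_1\epsilon$, which is at most $c_1$ if $\epsilon_0$ is small. Then $N\delta^2>1$ or $k<1/2$. In the first case $J\ge cN>c/\delta^2$. In the second, Eq.~\eqref{eq:cost} gives $J>4/\delta^2$. In both cases $J\ge c(N/\epsilon)^{2/m}$.
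\end{IEEEproof}

The theorem identifies exactly how far the hypothesis of~\cite{JWD08} can be weakened for a single use.

\begin{corollary}
On a regular interval, the parameter is inefficient if and only if $J_1(\epsilon)=o(\epsilon^{-2})$ as $\epsilon\to0$. It has exact programs of finite cost if and only if $m=\infty$.
\end{corollary}

\begin{IEEEproof}
If $m\ge2$, then $J_1(\epsilon)=O(1/\epsilon)$ and Theorem~\ref{thm:converse}(d) holds. If $m=1$, then $J_1(\epsilon)\ge c\epsilon^{-2}$ and Theorem~\ref{thm:converse}(c) fails. The second claim is immediate from Theorem~\ref{thm:order}.
\end{IEEEproof}

Every finite order occurs. Consider the isometries from a qubit to $\mathbb C^{m+1}$ given by
\begin{equation}
V_\theta\ket j=2^{(1-m)/2}\sum_{l\equiv j\ (\mathrm{mod}\ 2)}\binom ml^{1/2}e^{il\theta}\ket l,\qquad j=0,1 .
\end{equation}
The matrix $V_x^\dagger V_y$ is diagonal, and its entries differ by $2^{1-m}(1-e^{i\delta})^m$. Since $M(\delta)$ is a scalar here, the order is exactly $m$. Families with full Kraus span have $m=\infty$ by Theorem~\ref{thm:full}. Table~\ref{tab} lists the possibilities.

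\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.4}
\begin{tabular}{|c||c|c|c|c|}
\hline
Order & $J_N(\epsilon)$ & Inefficient & Linear cost, vanishing error & Finite cost, zero error\\
\hline
$1$ & $N^2/\epsilon^2$ & no & no & no\\
$2$ & $N/\epsilon$ & yes & no & no\\
$3\le m<\infty$ & $N+(N/\epsilon)^{2/m}$ & yes & yes & no\\
$\infty$ & $N$ & yes & yes & yes\\
\hline
\end{tabular}
\caption{Programmability and the order}
\label{tab}
\end{table}

\section{The optimal cost per use}
\label{sec:constant}

When $m\ge3$, the error can vanish while the cost stays linear. We now find the constant.

\begin{theorem}\label{thm:rate}
Let $\Theta$ be regular. If $\epsilon_N\to0$ and $\sqrt N\epsilon_N\to\infty$, then
\begin{equation}
\lim_{N\to\infty}\frac{J_N(\epsilon_N)}N=\sup_{\theta\in\Theta}\Fp(\theta).
\end{equation}
The corresponding lower bound holds for every sequence $\epsilon_N\to0$.
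\end{theorem}

\begin{IEEEproof}
If $m\le2$, both sides are infinite by Theorem~\ref{thm:order} and Lemma~\ref{lem:order}(iii). Assume $m\ge3$. The same lemma shows that $\Fp$ is locally bounded, so $F=\sup_\Theta\Fp$ is finite.

\emph{The upper bound.} The identity $\alpha_h=V^\dagger gV$ lets the processor track the information it has spent through an observable on the environments, which it keeps. We give it a budget slightly above the largest possible mean.

Fix $\kappa>0$, on which the constants may now depend, and put $\lambda=F/4+2\kappa$. By Lemma~\ref{lem:order}(iii), finitely many closed intervals cover $\Theta$ such that, near each of them, an analytic gauge satisfies
\[
V^\dagger\dot V=0,\qquad \dot V^\dagger\dot V=V^\dagger g(\theta)V\le(\lambda-\kappa)I .
\]
Choose $w$ with $Nw^2\to1/\kappa$. For each node $a$, use the gauge of an interval containing $a$. Put $g=g(a)$, $u=(\theta-a)/w$, $v(z')=V_{a+wz'}$ and $\zeta=w^2(z-z')^2/2$. Eq.~\eqref{eq:second} with $M=I$ gives $v^*v=I-\zeta V_a^\dagger gV_a+O(w^3)$. Hence, uniformly in $a$,
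\begin{equation}\label{eq:cubic}
\|v^*v-I\|_\Sigma=O(w^2),\qquad \|v^*e^{\zeta g}v-I\|_\Sigma=O(w^3).
\end{equation}

Let $g_i$ be $g$ acting on the $i$th environment. Define
\[
G_j=g_1+\cdots+g_j,\qquad H_j=(N\lambda-G_j)_+,\qquad M_j=e^{-\zeta H_j},
\]
where $(\cdot)_+$ is the positive part. There is a constant $K$ with $w^2\|H_j\|\le K$, so $\|M_j\|_\Sigma\le e^{2K}$. Clearly $M_j^*=M_j$ and $M_j(u,u)=I$. Moreover,
\[
M_j=\sum_{n\ge0}f_n^*f_n,\qquad f_n(z')=\frac{(w^2H_j)^{n/2}z'^n}{\sqrt{n!}}\,e^{-w^2H_jz'^2/2}.
\]
The operator $\hat f_0$ has an inverse of norm at most $e^{K/2}$. Therefore $\hat M_j\ge\hat f_0^\dagger\hat f_0\ge e^{-K}I$.

The operators $H_{j-1}$ and $H_j$ commute and differ in norm by at most $\|g\|$. Thus $\|D_j\|_\Sigma=O(w^2)$, and Lemma~\ref{lem:processor} applies for large $N$. Let $\Pi_j$ be the spectral projection of $G_{j-1}$ onto $(-\infty,N\lambda-\|g\|]$. On its range, $H_{j-1}-H_j=g_j$. Hence
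\[
D_j\Pi_j=M_{j-1}\Pi_j\otimes(v^*e^{\zeta g}v-I),
\]
and Eq.~\eqref{eq:cubic} gives
\begin{equation}\label{eq:split}
\|\hat D_j(\psi_u\otimes\Phi_j)\|\le Cw^3+Cw^2\|(I-\Pi_j)\Phi_j\|.
\end{equation}

For a small fixed $t>0$, large $N$, and $\theta$ in the cell,
\[
V_\theta^\dagger e^{tg}V_\theta\le\bigl(1+t(\lambda-\kappa+Cw)+t^2\|g\|^2\bigr)I\le e^{t(\lambda-\kappa/2)}I .
\]
The protocol never acts on the environments. Induction over the calls therefore gives $\bra{\Phi_j}e^{tG_{j-1}}\ket{\Phi_j}\le e^{tN(\lambda-\kappa/2)}$ for every protocol. By Markov's inequality, $\|(I-\Pi_j)\Phi_j\|^2\le Ce^{-t\kappa N/2}$.

Summing Eq.~\eqref{eq:split} shows that the error is $O(N^{-1/2})$, which is eventually below $\epsilon_N$. Since $M_0=e^{-\zeta N\lambda}$, the programs of one cell have inner products
\[
\langle\phi^a_x|\phi^a_y\rangle=\langle\psi_{u(x)}|\psi_{u(y)}\rangle\,e^{-N\lambda(x-y)^2/2}.
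\]
Thus $\|\dot\phi^a_\theta\|^2=\|\dot\psi_u\|^2+N\lambda$. The cost is at most $56/w^2+4N\lambda=N(F+64\kappa+o(1))$. As $\kappa$ is arbitrary, the upper bound follows.

\emph{The lower bound.} Suppose that, along a sequence $N\to\infty$, there are programs with cost $NJ$ and error $\epsilon_N\to0$. Fix $\theta\in\Theta$. We show that $J\ge\Fp(\theta)$.

Pass to a gauge with $V^\dagger\dot V=0$ at $\theta$, which does not change $\Fp$. This time take $x=\theta$ and $y=\theta+\delta$, where $\delta=\nu/\sqrt N$. The constant $\nu\ne0$ has its sign chosen so that $y\in\Theta$. Fix a positive definite state $\rho$, a Hermitian $X$ orthogonal to $S_\theta$, and a traceless Hermitian $Y$. For $(s,t)\in\mathbb C^2$, put
\[
\tau=\rho+sX+t\delta Y,\qquad f_N(s,t)=\tr\Lambda_N\,\omega(\tau)^{\otimes N}-k_N,
\]
with $\Lambda_N$ and $k_N$ from Lemma~\ref{lem:twopoint}.

Orthogonality to $S_\theta$ means $\tr_BV_\theta XV_\theta^\dagger=0$. Hence $\tr\tau=1$ and $\omega(\tau)=\sigma+O(\delta)$, where $\sigma=\tr_BV_\theta\rho V_\theta^\dagger$ is positive definite. The choice of gauge gives $\tr\omega(\tau)=1+O(\delta^2)$. By Eq.~\eqref{eq:tracenorm}, the entire functions $f_N$ are uniformly bounded on compact sets. For small real $s,t$, the operator $\tau$ is a state, so $|f_N|\le2\epsilon_N$. Montel's theorem and the identity theorem now show that $f_N\to0$ on all of $\mathbb C^2$. At $(s,t)=(1,i)$ we obtain
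\begin{equation}\label{eq:continued}
1-J\nu^2/8\le k_N\le\|\omega(\rho+X+i\delta Y)\|_1^N+o(1).
\end{equation}

The polar decomposition is smooth near $\sigma$. So the trace norm in Eq.~\eqref{eq:continued} equals $\re\tr[(\rho+X+i\delta Y)V_x^\dagger e^{i\delta h}V_y]$, for a Hermitian $h$ that stays bounded as $\delta\to0$. The operator $V_x^\dagger e^{i\delta h}V_y$ equals $I+i\delta\beta_h+O(\delta^2)$. As in the proof of Eq.~\eqref{eq:second}, its Hermitian part is $I-\delta^2\alpha_h/2+O(\delta^3)$. Consequently, whenever
\[
q=\inf_h\bigl\{\tr\rho\alpha_h+\tr X\alpha_h+2\tr Y\beta_h\bigr\}
\]
is finite, the trace norm is at most $1-q\delta^2/2+O(|\delta|^3)$. Eq.~\eqref{eq:continued} gives $1-J\nu^2/8\le e^{-q\nu^2/2}$. Letting $\nu\to0$ yields $J\ge4q$.

It remains to optimize over $X$, $Y$ and $\rho$. The expression defining $q$ is the Lagrangian for minimizing the convex quadratic $\tr\rho\alpha_h$ under the affine constraints $\alpha_h\in S_\theta$ and $\beta_h\in\mathbb RI$. These constraints are feasible, so strong duality holds. If $\beta_h=bI$, replacing $h$ by $h-bI$ makes $\beta_h$ zero and subtracts $b^2I$ from $\alpha_h$. Hence
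\[
J\ge4\inf\{\tr\rho\alpha_h:\beta_h=0,\ \alpha_h\in S_\theta\}.
\]
Since $\alpha_h\ge0$, mixing in a little of the maximally mixed state extends this inequality to every state $\rho$. Sion's minimax theorem then gives $J\ge\Fp(\theta)$.
\end{IEEEproof}

If the Kraus span is full, the constraint $\alpha_h\in S_\theta$ is automatic, and we obtain the following.

\begin{corollary}
If the Kraus span is full on a regular interval $\Theta$, then $J_N(\epsilon_N)/N\to\sup_\Theta\Fe$ for $\epsilon_N$ as in Theorem~\ref{thm:rate}.
\end{corollary}

For example, consider a phase under spontaneous emission with survival probability $\eta\in(0,1)$. The cost per use is $\Fe=4\eta/(1-\eta)$. This value is listed in~\cite[Table~1]{KD13}, where neither simulation method yields a bound.

Without a full span, the two constants can be finite and different. Let $\ket{\chi_\theta}=\cos2\theta\ket1+\sin2\theta\ket2$, and take the qubit-input channel with Kraus operators
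\begin{equation}
K_\pm=\tfrac1{\sqrt2}\ket{\pm}\otimes\bigl(\ket0\bra0+e^{\pm i\theta}\ket{\chi_\theta}\bra1\bigr).
\end{equation}
Here $S_\theta=\mathbb RI$ and $V^\dagger\dot V=0$. The condition $\beta_h=0$ says that the diagonal of $h$ is $(s,-s)$. If $t$ is its off-diagonal entry, then
\[
\alpha_h=\diag\bigl(s^2,(s+1)^2+4\bigr)+|t|^2I .
\]
The norm is least at $s=-1$, $t=0$, so $\Fe=16$. The constraint $\alpha_h\in\mathbb RI$ forces $s=-5/2$, so $\Fp=25$. Simulating this channel takes strictly more Fisher information than any protocol can recover from it.

\section{Conclusions}

We have determined the power of the programmability criterion for one parameter. With a small error allowed, the criterion detects every inefficient parameter of a continuously differentiable family with linearly independent Kraus operators. For analytic families, a single invariant governs the trade-off between the number of uses, the error and the Fisher information of the program. A semidefinite program gives the exact cost per use at vanishing error, and for full Kraus span this cost matches the optimal estimation constant.

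Theorems~\ref{thm:order} and~\ref{thm:rate} exclude a discrete set of parameter values, and we do not know the sharp cost on intervals containing such a point. It also remains open to find the exact constant at zero error, and to extend the hierarchy to several parameters.

\begin{thebibliography}{99}

\bibitem{Hel76} C.~W. Helstrom, \emph{Quantum Detection and Estimation Theory}. Academic Press, 1976.

\bibitem{BC94} S.~L. Braunstein and C.~M. Caves, ``Statistical distance and the geometry of quantum states,'' \emph{Phys. Rev. Lett.}, vol.~72, p.~3439, 1994.

\bibitem{GLM06} V.~Giovannetti, S.~Lloyd, and L.~Maccone, ``Quantum metrology,'' \emph{Phys. Rev. Lett.}, vol.~96, 010401, 2006.

\bibitem{JWD08} Z.~Ji, G.~Wang, R.~Duan, Y.~Feng, and M.~Ying, ``Parameter estimation of quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, p.~5172, 2008; arXiv:quant-ph/0610060.

\bibitem{NC97} M.~A. Nielsen and I.~L. Chuang, ``Programmable quantum gate arrays,'' \emph{Phys. Rev. Lett.}, vol.~79, p.~321, 1997.

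\bibitem{HZB02} M.~Hillery, M.~Ziman, and V.~Bu\v{z}ek, ``Implementation of quantum maps by programmable quantum processors,'' \emph{Phys. Rev. A}, vol.~66, 042302, 2002.

\bibitem{Mat10} K.~Matsumoto, ``On metric of quantum channel spaces,'' arXiv:1006.0300.

\bibitem{DKG12} R.~Demkowicz-Dobrza\'nski, J.~Ko{\l}ody\'nski, and M.~Gu\c{t}\u{a}, ``The elusive Heisenberg limit in quantum-enhanced metrology,'' \emph{Nat. Commun.}, vol.~3, 1063, 2012.

\bibitem{KD13} J.~Ko{\l}ody\'nski and R.~Demkowicz-Dobrza\'nski, ``Efficient tools for quantum metrology with uncorrelated noise,'' \emph{New J. Phys.}, vol.~15, 073043, 2013.

\bibitem{PL17} S.~Pirandola and C.~Lupo, ``Ultimate precision of adaptive noise estimation,'' \emph{Phys. Rev. Lett.}, vol.~118, 100502, 2017.

\bibitem{FI08} A.~Fujiwara and H.~Imai, ``A fibre bundle over manifolds of quantum channels and its application to quantum statistics,'' \emph{J. Phys. A}, vol.~41, 255304, 2008.

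\bibitem{DM14} R.~Demkowicz-Dobrza\'nski and L.~Maccone, ``Using entanglement against noise in quantum metrology,'' \emph{Phys. Rev. Lett.}, vol.~113, 250801, 2014.

\bibitem{ZJ21} S.~Zhou and L.~Jiang, ``Asymptotic theory of quantum channel estimation,'' \emph{PRX Quantum}, vol.~2, 010343, 2021, Theorems~1 and~2.

\bibitem{TSS20} H.~Tajima, N.~Shiraishi, and K.~Saito, ``Coherence cost for violating conservation laws,'' \emph{Phys. Rev. Research}, vol.~2, 043374, 2020.

\bibitem{PLLP19} S.~Pirandola, R.~Laurenza, C.~Lupo, and J.~L. Pereira, ``Fundamental limits to quantum channel discrimination,'' \emph{npj Quantum Inf.}, vol.~5, 50, 2019.

\bibitem{CLM21} M.~Christandl, F.~Leditzky, C.~Majenz, G.~Smith, F.~Speelman, and M.~Walter, ``Asymptotic performance of port-based teleportation,'' \emph{Commun. Math. Phys.}, vol.~381, p.~379, 2021.

\bibitem{YMM25} S.~Yoshida, J.~Miyazaki, and M.~Murao, ``Quantum advantage in storage and retrieval of isometry channels,'' preprint, 2025.

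\bibitem{DFY09} R.~Duan, Y.~Feng, and M.~Ying, ``Perfect distinguishability of quantum operations,'' \emph{Phys. Rev. Lett.}, vol.~103, 210501, 2009.

\bibitem{LH26} K.~Liu and D.~Han, ``Memory limits for quantum control with protected data,'' arXiv:2610.20536.

\bibitem{YCH20} Y.~Yang, G.~Chiribella, and M.~Hayashi, ``Communication cost of quantum processes,'' arXiv:2002.06840.

\bibitem{HYM26} Y.~Hashimoto, S.~Yoshida, and M.~Murao, ``Barycentric programming: Classical realization of programs for universal quantum processors,'' arXiv:2611.02441.

\bibitem{Hay11} M.~Hayashi, ``Comparison between the Cramer--Rao and the mini-max approaches in quantum channel estimation,'' \emph{Commun. Math. Phys.}, vol.~304, p.~689, 2011.

\bibitem{AM02} J.~Agler and J.~E. McCarthy, \emph{Pick Interpolation and Hilbert Function Spaces}. American Mathematical Society, 2002.

\bibitem{KSW08} D.~Kretschmann, D.~Schlingemann, and R.~F. Werner, ``The information-disturbance tradeoff and the continuity of Stinespring's representation,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, p.~1708, 2008.

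\end{thebibliography}

\end{document}
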